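# A Short Proof of Strong Convergence of a Generalized Iterative Method for Nonexpansive Semigroups in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Piri and Vaezi on the strong convergence of a viscosity-type iteration, built from a left regular sequence of means, for a nonexpansive semigroup with a common fixed point in a real Hilbert space. No hypothesis is added. One telescoping sum replaces the two results of Bruck, the estimates for approximate fixed points, and the demiclosedness principle used in the original proof.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $I$ is its identity mapping. We call $T:H\to H$ *nonexpansive* when it is $1$-Lipschitz, and a *contraction with coefficient* $\alpha\in(0,1)$ when it is $\alpha$-Lipschitz. The step sizes $\alpha_n\in(0,1)$ will be subject to the conditions

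$$(C_1)\quad \alpha_n\to0,\qquad\qquad (C_2)\quad \sum_{n=0}^\infty\alpha_n=\infty .$$

To approximate a fixed point of a nonexpansive mapping $T$, Halpern [1] averaged $Tx_n$ with a fixed anchor. Moudafi [2] replaced the anchor by a contraction $f$, which gives

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$

Marino and Xu [3] (see also Yamada [4]) brought in a strongly positive bounded linear operator $A$ and studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n. \tag{1.2}$$

Their theorem asks for a third condition on $\{\alpha_n\}$. For Halpern's method, Shimizu and Takahashi [5] and Shioji and Takahashi [6] had shown that $(C_1)$ and $(C_2)$ suffice once $T$ is replaced by suitable ergodic averages.

Piri and Vaezi [7] considered the averages $T_{\mu_n}$ of a nonexpansive semigroup $\varphi$ with respect to a left regular sequence of means (see Section 2), and the iteration

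$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n,\qquad n\ge0. \tag{1.3}$$

Here $F:H\to H$ is *$\delta$-strongly accretive* and *$\lambda$-strictly pseudocontractive*. These two properties are, respectively, the left and right inequalities in

$$\delta\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\|x-y\|^2-\lambda\|(I-F)x-(I-F)y\|^2,\qquad x,y\in H. \tag{1.4}$$

Their main result [7, Theorem 3.1] assumes $(C_1)$, $(C_2)$, $\delta+\lambda>1$, an upper bound on $\gamma$, and a nonempty common fixed point set $\operatorname{Fix}(\varphi)$. It concludes that $\{x_n\}$ converges strongly to the unique $x^*\in\operatorname{Fix}(\varphi)$ with

$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\operatorname{Fix}(\varphi). \tag{1.5}$$

Regarding priority, Golkarmanesh and Naseri [8] attribute most of the content of [7] to Saeidi and Naseri [9].

The difficulty is to show that weak cluster points of $\{x_n\}$ lie in $\operatorname{Fix}(\varphi)$. The proof in [7] starts from two Banach space results of Bruck [10], one on convex hulls of approximate fixed points and one on Cesàro averages. It deduces that $T_{\mu_n}y$ is an approximate fixed point, uniformly for bounded $y$, transfers this property to $x_n$, and then applies the demiclosedness principle. Related arguments in Banach spaces appear in [11, 12]. Suzuki [13] and Aoyama and Kimura [14] reduce viscosity and steepest descent methods to Halpern's method, but such a reduction leaves this difficulty in place.

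In this paper, we prove the theorem without approximate fixed points. We write the nonexpansiveness inequality at the weak cluster point itself, sum it along $N$ steps of an orbit, and only then apply the means (Lemma 2.1). A single estimate, (3.3), then yields both boundedness and convergence. The only results we quote are the Riesz representation theorem, weak sequential compactness of closed balls, the basic properties of the metric projection, and Banach's contraction principle.

The ingredients have a history. The telescoping sum comes from the usual proof of Baillon's ergodic theorem [15, 16], and it is applied to Cesàro averages with moving starting points in [17]. Hilbert space arguments with means on the space of all bounded functions are found in [18, 19]. Translation of the means by powers of one element is already used in [7, 11]. We regard $I-F$ as a viscosity term, as in [14], and our last step is the proof of a standard lemma on real sequences [20]. Our contribution is to combine the telescoping sum with the translated means so that only *affine* functions of the orbit are averaged. This is what allows a direct argument under the exact hypotheses of [7]; see Remark 3.2.

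## 2. Preliminaries

Let $S$ be a semigroup, and let $\varphi=\{T_t:t\in S\}$ be a *nonexpansive semigroup* on $H$: each $T_t:H\to H$ is nonexpansive, and $T_{ts}=T_tT_s$. In this section we assume that its set $\operatorname{Fix}(\varphi)$ of common fixed points is nonempty. Then

$$\|T_sx-p\|\le\|x-p\|,\qquad s\in S,\ x\in H,\ p\in\operatorname{Fix}(\varphi). \tag{2.1}$$

Conversely, a point $p$ that satisfies these inequalities for all $s$ and $x$ is a common fixed point (take $x=p$). After squaring, each inequality is affine in $p$, so $\operatorname{Fix}(\varphi)$ is closed and convex. The metric projection $P$ onto it is nonexpansive, and

$$z=Py\iff z\in\operatorname{Fix}(\varphi)\ \text{ and }\ \langle y-z,x-z\rangle\le0\quad\forall x\in\operatorname{Fix}(\varphi). \tag{2.2}$$

Write $B(S)$ for the bounded real functions on $S$ with the supremum norm, and put $(l_tg)(s)=g(ts)$. Let $X$ be a subspace of $B(S)$ that contains $1$ and all the functions $s\mapsto\langle T_sx,y\rangle$, and that is *left invariant*, meaning $l_tX\subset X$ for every $t\in S$. A *mean* on $X$ is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. It satisfies

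$$\mu(g)\le\sup g,\qquad g\in X, \tag{2.3}$$

because $\mu(g-\inf g)\le\|g-\inf g\|=\sup g-\inf g$. A sequence $\{\mu_n\}$ of means is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for every $t\in S$, where $l_t^*\mu=\mu\circ l_t$.

For a mean $\mu$ and $x\in H$, the Riesz theorem defines $T_\mu x\in H$ by

$$\langle T_\mu x,y\rangle=\mu\big(s\mapsto\langle T_sx,y\rangle\big),\qquad y\in H.$$

For $p\in\operatorname{Fix}(\varphi)$, (2.1) and (2.3) give $\langle T_\mu x-p,y\rangle\le\|x-p\|\,\|y\|$ for all $y$. Hence

$$\|T_\mu x-p\|\le\|x-p\|. \tag{2.4}$$

Left regularity enters the proof only through the next lemma.

**Lemma 2.1.** *Let $\varphi$ and $X$ be as above, let $\{\mu_n\}$ be a left regular sequence of means on $X$, and let $\{y_n\}$ be a bounded sequence in $H$. If $T_{\mu_n}y_n$ converges weakly to $w$, then $w\in\operatorname{Fix}(\varphi)$.*

*Proof.* Fix $t\in S$ and put

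$$d=w-T_tw,\qquad g_n(s)=\langle T_sy_n-w,d\rangle,\qquad R=\sup_{n,s}\|T_sy_n-w\|.$$

By (2.1), $R$ is finite. We have $g_n\in X$, $\|g_n\|\le R\|d\|$, and $\mu_n(g_n)=\langle T_{\mu_n}y_n-w,d\rangle\to0$. Left regularity therefore gives

$$\lim_{n\to\infty}\mu_n(l_{t^k}g_n)=0\qquad\text{for each }k\ge1. \tag{2.5}$$

For every $v\in H$,

$$\|v-w\|^2\ge\|T_tv-T_tw\|^2=\|T_tv-w\|^2+2\langle T_tv-w,d\rangle+\|d\|^2. \tag{2.6}$$

Take $v=T_t^{k-1}T_sy_n$, so that $T_tv=T_{t^ks}y_n$, and sum over $k=1,\dots,N$. The squared distances to $w$ telescope, and we get

$$N\|d\|^2+2\sum_{k=1}^Ng_n(t^ks)\le\|T_sy_n-w\|^2\le R^2,\qquad s\in S. \tag{2.7}$$

As a function of $s$, the left side belongs to $X$. Apply $\mu_n$ to it, using (2.3), and let $n\to\infty$ with $N$ fixed. By (2.5), $N\|d\|^2\le R^2$. This holds for every $N$, so $d=0$. $\square$

## 3. Strong Convergence Theorem

We now prove [7, Theorem 3.1], with its standing assumptions written out.

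**Theorem 3.1.** *Let $\varphi=\{T_t:t\in S\}$ be a nonexpansive semigroup on $H$ with a common fixed point. Suppose that*

(i) *$X\subset B(S)$ is a left invariant subspace containing $1$ and the functions $s\mapsto\langle T_sx,y\rangle$ for all $x,y\in H$, and $\{\mu_n\}$ is a left regular sequence of means on $X$;*

(ii) *$F:H\to H$ satisfies (1.4), where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$;*

(iii) *$f$ is a contraction on $H$ with coefficient $\alpha$, and $0<\gamma<(1-\kappa)/\alpha$, where $\kappa=\sqrt{(1-\delta)/\lambda}$;*

(iv) *$\{\alpha_n\}\subset(0,1)$ satisfies $(C_1)$ and $(C_2)$.*

*Then (1.5) has exactly one solution $x^*\in\operatorname{Fix}(\varphi)$, which is also characterized by*

$$P(I-F+\gamma f)x^*=x^*. \tag{3.1}$$

*For every $x_0\in H$, the sequence (1.3) converges strongly to $x^*$.*

The bound on $\gamma$ is printed in [7] as $1-\kappa/\alpha$, without parentheses. That number is smaller than $(1-\kappa)/\alpha$, so (iii) covers both readings.

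*Proof.* Put $G=I-F$ and $c=1-\kappa-\gamma\alpha\in(0,1)$. By (1.4), $\lambda\|Gx-Gy\|^2\le(1-\delta)\|x-y\|^2$, so $G$ is $\kappa$-Lipschitz. Thus $P(G+\gamma f)$ is a contraction with coefficient $1-c$, and (3.1) has a unique solution $x^*$. By (2.2), the solutions of (3.1) are precisely the solutions of (1.5) in $\operatorname{Fix}(\varphi)$.

Set $z_n=T_{\mu_n}x_n$ and $u=\gamma f(x^*)-Fx^*$. Then

$$\begin{aligned}
x_{n+1}&=(1-\alpha_n)z_n+\alpha_n\big(Gz_n+\gamma f(x_n)\big),\\
x^*+\alpha_nu&=(1-\alpha_n)x^*+\alpha_n\big(Gx^*+\gamma f(x^*)\big).
\end{aligned} \tag{3.2}$$

Subtracting, and using $\|z_n-x^*\|\le\|x_n-x^*\|$ from (2.4), we obtain

$$\|x_{n+1}-x^*-\alpha_nu\|\le(1-\alpha_n+\alpha_n\kappa+\alpha_n\gamma\alpha)\|x_n-x^*\|=(1-c\alpha_n)\|x_n-x^*\|. \tag{3.3}$$

By induction, (3.3) gives $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|u\|/c\}$. Hence $\{x_n\}$ and $\{z_n\}$ are bounded. Since $f$ and $F$ are Lipschitz, $(C_1)$ yields

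$$x_{n+1}-z_n=\alpha_n\big(\gamma f(x_n)-Fz_n\big)\to0.$$

Choose a subsequence along which $\langle u,z_n-x^*\rangle$ tends to its upper limit and $z_n$ converges weakly, say to $w$. A subsequence of $\{\mu_n\}$ is still left regular, so $w\in\operatorname{Fix}(\varphi)$ by Lemma 2.1. Therefore, by (1.5),

$$\limsup_{n\to\infty}\langle u,x_{n+1}-x^*\rangle=\langle u,w-x^*\rangle\le0. \tag{3.4}$$

Finally, put $a_n=\|x_n-x^*\|^2$. Squaring (3.3), dropping $\alpha_n^2\|u\|^2$, and using $(1-c\alpha_n)^2\le1-c\alpha_n$, we find

$$a_{n+1}\le(1-c\alpha_n)a_n+2\alpha_n\langle u,x_{n+1}-x^*\rangle.$$

Given $\varepsilon>0$, (3.4) provides $m$ such that the last term is at most $c\alpha_n\varepsilon$ for all $n\ge m$. For these $n$,

$$a_{n+1}-\varepsilon\le(1-c\alpha_n)(a_n-\varepsilon)\le\dots\le(a_m-\varepsilon)\prod_{k=m}^n(1-c\alpha_k).$$

The product tends to $0$ by $(C_2)$. Thus $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^*$. $\square$

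The next two remarks compare this proof with earlier arguments and are not needed for it.

*Remark 3.2.* If $X$ contained the functions $s\mapsto\|T_sx\|^2$, we could apply $\mu_n$ directly to (2.6) with $v=T_sy_n$, in the manner of [18]. The hypotheses do not guarantee this. For example, take $S=(\mathbb N,+)$, $H=\mathbb R$, $T_sx=2^{-s}x$, $X=\operatorname{span}\{1,2^{-s}\}$, and $\mu_n(g)=g(n+1)$. Then (i) holds, but $s\mapsto4^{-s}$ is not in $X$. In (2.7), the quadratic terms are replaced by a constant before any mean is applied.

*Remark 3.3.* The same sum also gives the uniform estimate [7, (3.4)] for which Bruck's results were used. Let $\mu$ be a mean on $X$, let $p\in\operatorname{Fix}(\varphi)$, and let $\|y-p\|\le r$. Inequality (2.7) does not depend on weak convergence, so we may use it with $y_n=y$ and $w=T_\mu y$. Then $\mu(g_n)=0$, and both $R$ and $\|d\|$ are at most $2r$. Since $\|l_{t^k}^*\mu-\mu\|\le k\|l_t^*\mu-\mu\|$, applying $\mu$ gives

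$$\|T_\mu y-T_tT_\mu y\|^2\le4r^2\Big(\frac1N+(N+1)\|l_t^*\mu-\mu\|\Big),\qquad N\ge1.$$

## 4. Some Applications

The corollaries that [7] draws from its main theorem need not be repeated here. We record two statements in which a restriction imposed there is absent. The first uses a familiar rescaling; compare [14, Remark 2.3].

**Corollary 4.1.** *Let $\varphi$, $X$, $\{\mu_n\}$, $f$, and $\{\alpha_n\}$ satisfy the assumptions of Theorem 3.1. Let $F:H\to H$ be $L$-Lipschitz and $\eta$-strongly accretive, where $0<\eta\le L$, and let $0<\gamma<\eta/\alpha$. Then, for every $x_0\in H$, the sequence (1.3) converges strongly to the unique solution of (1.5) in $\operatorname{Fix}(\varphi)$.*

*Proof.* The proof of Theorem 3.1 used (ii) and the bound on $\gamma$ only to ensure that $I-F$ has a Lipschitz constant $\kappa$ with $\kappa+\gamma\alpha<1$. Choose $0<\rho<2(\eta-\gamma\alpha)/L^2$. Expanding the square shows that $I-\rho F$ is Lipschitz with constant

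$$\sqrt{1-2\rho\eta+\rho^2L^2}\le1-\rho\eta+\tfrac12\rho^2L^2<1-\rho\gamma\alpha.$$

Replacing $(F,\gamma,\alpha_n)$ by $(\rho F,\rho\gamma,\alpha_n/\rho)$ changes neither the sequence (1.3) nor the solutions of (1.5). The proof of Theorem 3.1 now applies, starting from an index beyond which $\alpha_n/\rho<1$. $\square$

In particular, $F$ may be any bounded linear operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$, provided that $0<\gamma<\bar\gamma/\alpha$. The restriction $\bar\gamma>1/2$ of [7, Corollary 3.2] is not needed.

**Corollary 4.2.** *Let $\varphi=\{T_t:t\ge0\}$ be a strongly continuous nonexpansive semigroup on $H$ with a common fixed point. Let $F$, $f$, $\gamma$, and $\{\alpha_n\}$ be as in Theorem 3.1 or Corollary 4.1, and let $0<t_n\to\infty$. Then, for every $x_0\in H$, the sequence*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)\Big(\frac1{t_n}\int_0^{t_n}T_sx_n\,ds\Big) \tag{4.1}$$

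*converges strongly to the unique solution of (1.5) in $\operatorname{Fix}(\varphi)$.*

*Proof.* Let $X$ consist of the bounded continuous functions on $[0,\infty)$, and put $\mu_n(g)=t_n^{-1}\int_0^{t_n}g(s)\,ds$. Then $\|l_t^*\mu_n-\mu_n\|\le2t/t_n\to0$. Hence (i) holds, and (4.1) is the iteration (1.3). $\square$

This is [7, Corollary 4.2] without the requirements that $\{t_n\}$ increase and that $t_n/t_{n+1}\to1$.
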